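# Optimal ε-approximations for unions of geometric hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, the worst-case size of an $\epsilon$-approximation for the planar hypothesis classes of Dobkin and Gunopulos, for all $\epsilon$ below an absolute constant. For unions of $m\ge3$ convex $k$-gons (where $k\ge2$ is constant) the size is
$$\Theta\Big(\min\Big\{m^2\epsilon^{-4/3},\ (m/\epsilon)^{4/3}\log^{2/3}(m/\epsilon),\ m\epsilon^{-2}\log m\Big\}\Big).$$
The last two terms are the bounds given by the dual shatter function and by random sampling. Each of these methods is therefore optimal, logarithm included, in its own range of $m$. For every $k\ge1$ the size is $\Theta(k\epsilon^{-4/3})$ for one convex $k$-gon, and $\Theta(\min\{(k/\epsilon)^{4/3},k\epsilon^{-2}\})$ for $k$ parallel stripes of arbitrary direction. The lower bounds also hold for the number of bits in any deterministic summary of the point set.

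## 1 The Sample Reduction Problem

Finding the geometric hypothesis that best fits a labeled sample takes a long time, so one would like to shrink the sample first. Dobkin and Gunopulos ([DG]) give exact algorithms for convex $k$-gons, unions of $k$-gons, and unions of parallel stripes. They then propose to replace the positive and the negative examples, separately, by small subsets on which every hypothesis behaves almost as before. They offer two ways to choose the subsets: random sampling, and the dual shatter function method of Matoušek, Welzl and Wernisch ([MWW]). For $k$-gons with $k$ constant, the second gives $O(\epsilon^{-4/3})$ points up to a power of $\log(1/\epsilon)$. We ask how far this reduction can be pushed when the number of pieces in a hypothesis is also a parameter.

Let $\mathcal R$ be a family of planar sets, called ranges. A nonempty subset $A$ of a finite set $S$ is an *$\epsilon$-approximation* if
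$$\left|\frac{|A\cap R|}{|A|}-\frac{|S\cap R|}{|S|}\right|\le\epsilon\qquad\text{for all }R\in\mathcal R .$$
Let $\operatorname{size}(\mathcal R,\epsilon)$ be the least $s$ such that every nonempty finite $S$ has an $\epsilon$-approximation with at most $s$ points. A *stripe* is the region between two parallel lines. We study three families.

- $\mathcal H_k$ consists of the convex $k$-gons, that is, the intersections of at most $k$ halfplanes.
- $\mathcal S_k$ consists of the unions of at most $k$ parallel stripes, in any common direction.
- $\mathcal U_{m,k}$ consists of the unions of at most $m$ members of $\mathcal H_k$.

Throughout, $0<\epsilon\le\epsilon_0$ for a sufficiently small absolute constant $\epsilon_0$. Our main result (Theorem 3) is that for constant $k\ge2$ and all $m\ge3$, the size for $\mathcal U_{m,k}$ passes through three regimes.

| Number of polygons | Order of $\operatorname{size}(\mathcal U_{m,k},\epsilon)$ | Attained by |
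|---|---|---|
| $m\le\log(1/\epsilon)$ | $m^2\epsilon^{-4/3}$ | a partition into triangles |
| $\log(1/\epsilon)\le m\le\epsilon^{-2}\log(1/\epsilon)$ | $(m/\epsilon)^{4/3}\log^{2/3}(1/\epsilon)$ | the method of [MWW] |
| $m\ge\epsilon^{-2}\log(1/\epsilon)$ | $m\epsilon^{-2}\log m$ | random sampling |

Theorems 1 and 2 determine the size for $\mathcal H_k$ and $\mathcal S_k$, where no logarithm appears.

For hypotheses of constant complexity the picture is known. The size for halfplanes is $\Theta(\epsilon^{-4/3})$, by results of Alexander ([A]) and Matoušek ([M95]). Smirnov ([S]) recently removed the logarithm for triangles, and hence for any constant number of them. Our result shows that the logarithm returns in full once there are $\log(1/\epsilon)$ triangles.

The logarithm in [MWW] was known to be necessary for certain abstract set systems ([M97], [ARS]). Csikós and Mustafa ([CM]) give upper bounds with explicit dependence on the VC-dimension and the dual shatter function. These yield the upper bound of Theorem 1 up to logarithmic factors. Eisenstat and Angluin ([EA]) show that $m$-fold unions can have VC-dimension $\Omega(m\log m)$, which corresponds to constant $\epsilon$ in our last regime.

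The main contribution here is the lower bounds, which are tight in both parameters at once. The upper bounds are either standard or short deductions from [S] and from Chan's partition theorem ([Ch]).

For a weight function $\chi$ on a finite set $S$, write $\chi(R)=\sum_{p\in S\cap R}\chi(p)$ and $\|\chi\|_{\mathcal R}=\max_{R\in\mathcal R}|\chi(R)|$. A *coloring* takes values in $\{-1,+1\}$, and $\|\chi\|_{\mathcal R}$ is then its *discrepancy*. We use three known facts.

**Sampling** ([T], [LLS]). If $\mathcal R$ has VC-dimension $d\ge1$, then $\operatorname{size}(\mathcal R,\epsilon)=O(d/\epsilon^2)$.

**Halving** ([MWW]). Suppose every finite set lies in some range, and every $n$-point set has a coloring of discrepancy at most $f(n)=Kn^{1/4}\log^c(2n)$, where $c\in\{0,1/2\}$. Then for every $n$, every finite set has an $O(f(n)/n)$-approximation with at most $n$ points.

**Triangles** ([S], Theorem 5.1). Every set of $n$ points in the plane has a coloring of discrepancy $O(n^{1/4})$ for triangles.

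In each of our families, a subset cut out by a range can be cut out with no point on the defining lines. A small perturbation of the points can therefore only add to these subsets. So we may assume general position in the upper bounds, and our lower bounds remain valid for points in general position.

## 2 A technique for lower bounds

We do not analyze one hard point set. We show that a grid has too many essentially different subsets for all of them to have short descriptions. Counting arguments of this kind appear in work of Wei and Yi ([WY]), Huang and Yi ([HY]), and Ullrich ([U]).

Let $G$ be a set of $N$ points. A map $\Phi$ on the subsets of $G$ is an *$\epsilon$-summary* if
$$\Phi(S)=\Phi(S')\ \text{ and }\ |S|=|S'|\quad\text{imply}\quad\|\mathbf 1_S-\mathbf 1_{S'}\|_{\mathcal R}\le2\epsilon|S| .$$
Choosing an $\epsilon$-approximation of each subset gives an $\epsilon$-summary. So does any deterministic encoding from which all the fractions $|S\cap R|/|S|$ can be estimated within $\epsilon$.

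**Lemma 1** *Let $\kappa>0$. Suppose that for each $z\in\{-1,+1\}^G$ there are a vector $w_z\in\mathbb R^G$ and a number $e_z\ge0$ such that, with $z$ uniformly random,*

*(a) $\|w_z\|_2^2\le N$ for all $z$, and $\mathbb E\langle w_z,z\rangle\ge N/2$;*

*(b) $\langle w_z,\chi\rangle\le\kappa\|\chi\|_{\mathcal R}+e_z$ for all $z$ and all $\chi\in[-1,1]^G$, and $\mathbb E\,e_z\le N/400$.*

*If $\kappa\epsilon\le1/64$, then every $\epsilon$-summary takes at least $e^{N/128}/(4(N+1))$ values, and $\operatorname{size}(\mathcal R,\epsilon)=\Omega(N)$.*

**Proof** Call $z$ good if $\langle w_z,z\rangle\ge N/4$ and $e_z\le N/32$. Since $\langle w_z,z\rangle\le N$, the first condition has probability at least $1/3$. By Markov's inequality the second fails with probability less than $1/12$. So at least a quarter of all $z$ are good.

Let $S_z=\{p:z(p)=1\}$, and group the vectors $z$ by the pair $(\Phi(S_z),|S_z|)$. Let $z$ be good and let $z'$ be in its group. Then $\chi=(z-z')/2$ has $\|\chi\|_{\mathcal R}\le2\epsilon N$, so
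$$\langle w_z,z'\rangle=\langle w_z,z\rangle-2\langle w_z,\chi\rangle\ge\frac N4-4\kappa\epsilon N-\frac N{16}\ge\frac N8 .$$
By Hoeffding's inequality, at most an $e^{-N/128}$ fraction of all $z'$ satisfy this. Hence there are at least $e^{N/128}/4$ groups, which proves the first claim.

The set $G$ has at most $(e/\gamma)^{\gamma N}$ subsets with at most $\gamma N$ points. For a small constant $\gamma$ and large $N$, these are too few to approximate every $S_z$. For bounded $N$ the second claim is trivial. □

In all our applications $N$ is large because $\epsilon_0$ is small. So each lower bound below is also a lower bound on the number of bits in an $\epsilon$-summary.

Next we construct the vectors $w_z$. As in Roth's method ([R]) and in the halfplane bound of Chazelle, Matoušek and Sharir ([CMS]), we test against functions of mean zero.

Take positive integers $\lambda$, $b$ and $W$, with $b$ odd, and put
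$$H=W\lambda b,\qquad G=\{0,\dots,\lambda b-1\}\times\{0,\dots,H-1\},\qquad N=\lambda bH .$$
Divide $G$ into *blocks* $G_1,\dots,G_\lambda$ of $b$ consecutive columns each. Let $\psi$ be the function of period $H$ that equals $+1$ on $[0,\frac12)$, equals $-1$ on $[\frac12,1)$, and vanishes on $[1,H)$.

A *random line* is a pair $\ell=(\sigma,\tau)$ chosen uniformly from $[0,W]\times[0,H)$. It defines a vector
$$v_\ell(x,y)=\psi(y-\sigma x-\tau),\qquad(x,y)\in G .$$
Let $\ell^+$ and $\ell^-$ be the subsets of $G$ on which $v_\ell$ is $+1$ and $-1$. We record three properties.

- The support of $v_\ell$ has exactly one point in each column.
- A given point lies in $\ell^+$ with probability $1/(2H)$, and likewise in $\ell^-$.
- Each of $\ell^+$ and $\ell^-$ is cut out by at most two stripes of slope $\sigma$, because $-2H+1<y-\sigma x-\tau<H$ on $G$.

**Lemma 2** *The functions $\ell\mapsto\sqrt H\,v_\ell(p)$, for $p\in G$, are orthonormal.*

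**Proof** Let $\rho(t)=\int_0^H\psi(u)\psi(u+t)\,du$. Then $\rho(t)=\sum_{i\in\mathbb Z}\rho_0(t+iH)$, where $\rho_0$ is the autocorrelation of $\psi\mathbf 1_{[0,1)}$. The function $\rho_0$ is even, vanishes outside $(-1,1)$, and has integral zero. So $\rho$ has integral zero over every interval with integer endpoints.

If $q-p=(d_1,d_2)$, the mean of $v_\ell(p)v_\ell(q)$ over $\tau$ is $\rho(d_2-\sigma d_1)/H$. For $d_1\ne0$, the argument is uniform on an interval with integer endpoints, so the mean over $\sigma$ is zero. For $d_1=0$, we use $\rho(0)=1$ and $\rho(d_2)=0$ for integers $0<|d_2|<H$. □

Given $z\in\{-1,+1\}^G$, let $X_j(\ell)=\sum_{p\in G_j}v_\ell(p)z(p)$. This is a sum of $b$ terms $\pm1$, so it is not zero. Let $s_j(\ell)$ be its sign, and define
$$w_z(p)=H\sqrt b\ \mathbb E_\ell\big[s_j(\ell)v_\ell(p)\big]\qquad\text{for }p\in G_j. \tag{1}$$

**Lemma 3** *The vectors (1) satisfy condition (a) of Lemma 1.*

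**Proof** By Lemma 2 and Bessel's inequality, $\sum_{p\in G_j}w_z(p)^2\le Hb\,\mathbb E_\ell[s_j^2]=Hb$. Summing over the blocks gives $\|w_z\|_2^2\le N$.

Also $\langle w_z,z\rangle=H\sqrt b\sum_j\mathbb E_\ell|X_j(\ell)|$. For a fixed line and random $z$ we have $\mathbb EX_j^2=b$ and $\mathbb EX_j^4\le3b^2$. Hölder's inequality gives $\mathbb E|X_j|\ge\sqrt{b/3}$, so $\mathbb E\langle w_z,z\rangle\ge N/\sqrt3>N/2$. □

It remains to verify (b) for each family. When $\lambda=1$ we will take $e_z=0$ and use the following consequence of (1):
$$\langle w_z,\chi\rangle\le H\sqrt b\ \mathbb E_\ell|\langle v_\ell,\chi\rangle|. \tag{2}$$

## 3 The approximation size of k-gons

The sides of a convex polygon can act independently on $k$ small grids placed along a parabola. This turns out to be the worst case.

**Theorem 1** *For all $k\ge1$ and $0<\epsilon\le\epsilon_0$, we have $\operatorname{size}(\mathcal H_k,\epsilon)=\Theta(k\epsilon^{-4/3})$, with absolute constants.*

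**Proof** For the upper bound, divide $n\ge k$ points into $k$ vertical slabs with at most $\lceil n/k\rceil$ points each. Color each slab by the triangle theorem. After clipping to a bounding box, the slabs cut a convex $k$-gon into convex pieces with $O(k)$ sides in total, and so into $O(k)$ triangles. Each triangle lies in one slab and has at most six of the points on its boundary. The discrepancy is thus $O(k(n/k)^{1/4})=O(k^{3/4}n^{1/4})$. This bound is trivial for $n<k$, and halving gives size $O(k\epsilon^{-4/3})$.

For the lower bound, let $b$ be the largest odd integer not exceeding $(512\epsilon)^{-2/3}$. Let $G_0$ be the $b\times b$ grid of §2, with $\lambda=W=1$. Choose a finite family $\mathcal F$ of halfplanes $y<\sigma x+t$ that cuts out every subset of $G_0$ that such halfplanes can cut out. Let $G$ be the union of the images of $G_0$ under the maps
$$T_i(x,y)=(i+\eta x,\ -i^2-2i\eta x+\eta^2y),\qquad i=1,\dots,k .$$
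The image of $y<\sigma x+t$ under $T_i$ is the halfplane
$$Y+i^2+2i(X-i)<\eta\sigma(X-i)+\eta^2t .$$
On the $j$-th copy, as $\eta\to0$, the left side tends to $-(i-j)^2$ and the right side tends to $0$. So for small $\eta>0$ and every $h\in\mathcal F$, the halfplane $T_i(h)$ contains all copies other than the $i$-th. Hence for any $h_1,\dots,h_k\in\mathcal F$, the $k$-gon $\bigcap_iT_i(h_i)$ cuts the $i$-th copy as $h_i$ cuts $G_0$.

Define $w_z$ by (1) on each copy. By Lemma 3, condition (a) holds with $N=kb^2$. Let $\chi_i$ be the restriction of $\chi$ to the $i$-th copy, viewed as a function on $G_0$. Put $D_i=\max_{h,h'\in\mathcal F}(\chi_i(h)-\chi_i(h'))$.

The sum $\sum_iD_i$ is the difference between the weights of two $k$-gons, so it is at most $2\|\chi\|_{\mathcal H_k}$. The vector $v_\ell$ is a signed sum of at most four stripes, so $|\langle v_\ell,\chi_i\rangle|\le4D_i$. By (2), condition (b) holds with $\kappa=8b^{3/2}\le1/(64\epsilon)$. Lemma 1 gives $\Omega(kb^2)=\Omega(k\epsilon^{-4/3})$. □

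## 4 The approximation size of stripes

Unlike the sides of a convex polygon, parallel stripes can all cross the same grid. The size then grows faster than linearly in $k$, until it meets the sampling bound.

**Lemma 4** *If $\lambda=1$ and $k\le H$, the vectors (1) satisfy condition (b) for $\mathcal S_k$ with $\kappa=4H\sqrt b/k$.*

**Proof** For a random line $(\sigma,\tau)$, let $\ell_i=(\sigma,(\tau+i)\bmod H)$ for $0\le i<k$. Each $\ell_i$ is a random line, and the vectors $v_{\ell_i}$ have disjoint supports.

For each $i$, put the one of $\ell_i^+,\ell_i^-$ with larger $\chi$-weight into $U$, and the other into $U'$. Then $\sum_i|\langle v_{\ell_i},\chi\rangle|=\chi(U)-\chi(U')$. Each of $U$ and $U'$ is cut out by at most $2k$ disjoint parallel stripes, so on $G$ it is a disjoint union of two ranges. Thus $k\,\mathbb E_\ell|\langle v_\ell,\chi\rangle|\le4\|\chi\|_{\mathcal S_k}$, and we apply (2). □

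**Theorem 2** *For all $k\ge1$ and $0<\epsilon\le\epsilon_0$, we have $\operatorname{size}(\mathcal S_k,\epsilon)=\Theta(\min\{(k/\epsilon)^{4/3},k\epsilon^{-2}\})$, with absolute constants.*

**Proof** A range is a signed sum of at most $2k$ halfplanes. So an $\epsilon/(2k)$-approximation for halfplanes suffices, and it has $O((k/\epsilon)^{4/3})$ points.

Projections of $n$ points onto lines produce $O(n^2)$ orders. In each order, $k$ intervals cut out at most $\sum_{i\le2k}\binom{n+1}{i}$ subsets. The product is less than $2^n$ when $n$ is a large constant multiple of $k$. So the VC-dimension is $O(k)$, and sampling gives $O(k\epsilon^{-2})$.

For the lower bound, put $\delta=512\epsilon$. Let $b$ be the largest odd integer not exceeding $\min\{(k/\delta)^{2/3},\delta^{-2}\}$, and take $\lambda=1$ and $W=\lceil k/b\rceil$. Then $\max(b,k)\le H\le2\max(b,k)$, so $H\sqrt b\le2k/\delta$. Lemma 4 gives $\kappa\le8/\delta=1/(64\epsilon)$. Lemma 1 applies with $N=bH\ge\max(b^2,bk)$, which is at least a constant times the stated minimum. □

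## 5 The approximation size of unions of k-gons

In this section $k\ge2$ is constant, so a stripe in any direction is a $k$-gon.

The new feature of unions is that one polygon can hide part of another. We spend $\lambda$ vertical stripes on covering some of the blocks. This lets a slanted stripe collect $\sum_j|X_j|$ instead of $|\sum_jX_j|$, a gain of about $\sqrt\lambda$.

There are two difficulties. All slanted stripes share the same vertical ones, so they must have the same sign pattern $(s_1,\dots,s_\lambda)$. They also overlap, so the weight of their union is not the sum of their weights. We handle both by showing that the lines with a given sign pattern cover the grid almost evenly.

For $\theta\in\{-1,+1\}^\lambda$ we form a Riesz product, a device brought to discrepancy theory by Halász ([Ha]):
$$f(\ell)=\prod_{j=1}^\lambda\big(1+\theta_js_j(\ell)\big).$$
It equals $2^\lambda$ if $\ell$ has sign pattern $\theta$, and $0$ otherwise. Put
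$$F=\mathbb E_\ell f(\ell),\qquad F_p^\pm=\mathbb E_\ell\big[f(\ell)\mid p\in\ell^\pm\big].$$
These quantities depend on both $z$ and $\theta$. For uniformly random $\theta$ we have $\mathbb E_\theta[\theta_jf(\ell)]=s_j(\ell)$. So (1) becomes
$$w_z(p)=\frac{\sqrt b}2\,\mathbb E_\theta\big[\theta_j(F_p^+-F_p^-)\big]\qquad\text{for }p\in G_j. \tag{3}$$

**Lemma 5** *Fix $\theta$ and $p$, and let $z$ be uniformly random. Then $F$, $F_p^+$ and $F_p^-$ have mean $1$, and*
$$\operatorname{Var}F\le V_0:=\frac{2^\lambda}{Wb},\qquad\operatorname{Var}F_p^\pm\le V:=\frac1b\Big(1+\frac{2^{\lambda+1}(1+\ln H)}W\Big).$$
*Moreover, there is an absolute integer $H_0\ge400$ such that if $H\ge H_0$ and $H\ge16^\lambda$, then $\sqrt b\,V\le2$ and $\sqrt{bVV_0}\le1/800$.*

**Proof** For a fixed line, the signs $s_j(\ell)$ are independent and have mean zero. So $\mathbb E_zf(\ell)=1$, which gives the three means.

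Fix two lines $\ell,\ell'$ whose supports share $t_j$ points in $G_j$, and let $t=\sum_jt_j$. The sign $s_j(\ell)$ is the majority of $b$ independent signs. The Fourier coefficient of majority at a set of size $i$ depends only on $i$; call it $c_i$. We have $c_0=0$ and $\sum_i\binom bic_i^2=1$. Only subsets of the shared points contribute to the correlation of $s_j(\ell)$ and $s_j(\ell')$. This gives the familiar bound for symmetric functions,
$$\big|\mathbb E_z[s_j(\ell)s_j(\ell')]\big|\le\sum_{i\ge1}\binom{t_j}ic_i^2\le\frac{t_j}b\sum_{i\ge1}\binom bic_i^2=\frac{t_j}b .$$
The blocks are independent, so
$$\mathbb E_z[f(\ell)f(\ell')]-1\le\prod_j\Big(1+\frac{t_j}b\Big)-1\le\frac{2^{\lambda-1}t}b. \tag{4}$$
For two independent random lines $\mathbb E\,t=N/H^2=1/W$. Averaging (4) bounds $\operatorname{Var}F$.

Now let the two lines be independent, each conditioned on containing $p$ in its positive set. The negative case is identical. Here $t\ge1$. If $t=1$ the middle expression in (4) equals $1/b$, and if $t\ge2$ then $t\le2(t-1)$. In both cases
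$$\mathbb E_z[f(\ell)f(\ell')]-1\le\frac{1+2^\lambda(t-1)}b .$$

Write $p=(x,y)$. Under the conditioning, $\sigma$ is still uniform on $[0,W]$, and it is independent of the residue of $y-\sigma x-\tau$ modulo $H$. Consider a column at distance $d\ge1$ from $p$. The quantity $\sigma d$ is uniform on an interval of length $Wd\le H$. So each point of this column lies in the support with probability at most $1/(Wd)$. The two supports therefore meet in this column with probability at most $1/(Wd)$. Summing over the columns gives $\mathbb E(t-1)\le2(1+\ln H)/W$, which bounds $\operatorname{Var}F_p^\pm$.

Finally, suppose $2^\lambda\le H^{1/4}$. Since $Wb=H/\lambda$ and $W\sqrt b\ge\sqrt{H/\lambda}$,
$$\sqrt b\,V\le1+O(H^{-1/4}\log^{3/2}H),\qquad bVV_0=O(H^{-1/2}\log^2H).$$
The last claim follows for large $H_0$. □

**Lemma 6** *Let $r\ge1$ be an integer with $2r+\lambda\le m$. Suppose that $H\ge H_0r$ and $H\ge16^\lambda$. Then the vectors (1) satisfy condition (b) for the family $\mathcal R$ of unions of at most $m$ stripes, with $\kappa=16H\sqrt b/r$.*

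**Proof** Fix $z$ and $\theta$. We define two random sets $U^+,U^-\subseteq G$. If $F>2$, both are empty. If $F\le2$, we make $r$ independent trials. Each trial produces a line with density $f/2$ with respect to the distribution of a random line. With the remaining probability $1-F/2$ it produces nothing. Let $U^\pm$ be the union of the sets $\ell^\pm$ over the lines produced.

When $F\le2$, one trial puts $p$ into $U^\pm$ with probability $F_p^\pm/(4H)$. Therefore
$$\Pr[p\in U^\pm]=\varphi(F_p^\pm),\qquad\text{where }\varphi(t)=1-\Big(1-\frac t{4H}\Big)^r .$$
Put $\mu=r/(4H)\le1/1600$ and $\beta=\varphi'(1)$. Then $\beta\ge\mu(1-\mu)\ge\mu/2$. Also $|\varphi''|\le\mu^2$ on $[0,4H]$, and this interval contains $F_p^\pm$ because $F_p^\pm\le2^\lambda$. Define
$$g_p=\Pr[p\in U^+]-\Pr[p\in U^-],\qquad u_z(p)=\frac{\sqrt b}{2\beta}\,\mathbb E_\theta[\theta_jg_p]\quad\text{for }p\in G_j,$$
and let $e_z=\|w_z-u_z\|_1$.

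We first bound $e_z$. If $F\le2$ we expand $\varphi$ about $1$, and if $F>2$ we have $g_p=0$. In both cases
$$\big|g_p-\beta(F_p^+-F_p^-)\big|\le\sum_\pm\Big(\frac{\mu^2}2(F_p^\pm-1)^2+\beta\,\mathbf 1[F>2]\,|F_p^\pm-1|\Big).$$
Chebyshev's inequality gives $\Pr_z[F>2]\le V_0$. By Cauchy–Schwarz, the mean of the right side over $z$ is at most $\mu^2V+2\beta\sqrt{VV_0}$. Using (3) and Lemma 5,
$$\mathbb E_z|w_z(p)-u_z(p)|\le\mu\sqrt b\,V+\sqrt{bVV_0}\le\frac1{800}+\frac1{800}.$$
Thus $\mathbb E\,e_z\le N/400$.

Next we bound $\langle u_z,\chi\rangle$. Let $M^\pm$ be the union of the blocks with $\theta_j=\pm1$. These two sets partition $G$, so
$$\sum_j\theta_j\big(\chi(U^+\cap G_j)-\chi(U^-\cap G_j)\big)=\chi(U^+\cup M^-)-\chi(U^-\cup M^-)-\chi(U^+\cup M^+)+\chi(U^-\cup M^+).$$
Each set on the right is cut out by at most $2r$ slanted stripes and $\lambda$ vertical ones. So the right side is at most $4\|\chi\|_{\mathcal R}$. Averaging over the trials and over $\theta$ gives
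$$\langle u_z,\chi\rangle\le\frac{2\sqrt b}\beta\|\chi\|_{\mathcal R}\le\frac{16H\sqrt b}r\|\chi\|_{\mathcal R}.$$
For $\chi\in[-1,1]^G$ we have $\langle w_z,\chi\rangle\le\langle u_z,\chi\rangle+e_z$, and (b) follows. □

The number of blocks is limited both by $m$ and by $\log H$. The next lemma gives an upper bound corresponding to each limit. Its first part is the argument of [MWW].

**Lemma 7** *For constant $k$, every set $S$ of $n$ points has a coloring of discrepancy $O(mn^{1/4}\sqrt{\log2n})$ for $\mathcal U_{m,k}$, and a coloring of discrepancy $O(m^{3/2}n^{1/4})$.*

**Proof** By a theorem of Chazelle and Welzl ([CW]), all but at most one of the points can be paired so that every line separates $O(\sqrt n)$ pairs. Give the two points of each pair opposite colors, independently at random. A range separates $O(m\sqrt n)$ pairs, and the ranges cut out $(2n)^{O(m)}$ subsets. Hoeffding's inequality and a union bound give the first coloring.

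For the second we use one level of Chan's partition tree ([Ch]). For a planar set $Q$ in general position and $1\le t\le|Q|$, it consists of $O(t)$ possibly unbounded triangles with disjoint interiors that cover $Q$. Each contains $O(|Q|/t)$ points of $Q$, and every line meets the interiors of $O(\sqrt t+\log^{O(1)}|Q|)$ of them.

We may assume that $n\ge Cm^2$ for a large constant $C$, since otherwise any coloring will do. Let $Q$ be a $(c/m^2)$-approximation of $S$ for $\mathcal H_3$ with $O(m^4)$ points, where $c$ is a small constant. A triangle can isolate a point of $Q$, so $|Q|\ge m^2/2$. Apply Chan's theorem to $Q$ with $t=\lceil m^2/2\rceil$.

We obtain $O(m^2)$ triangles $\Delta_i$. Each contains $O(n/m^2)$ points of $S$, and every line meets the interiors of $O(m)$ of them. For small $c$ we have $\sum_i|S\cap\Delta_i|\ge3n/4$. Each triangle has at most six points of $S$ on its boundary, so for large $C$ the triangles cover at least half of $S$. Assign each covered point to one triangle containing it, and color the points of each triangle by the triangle theorem.

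A range is defined by at most $km$ lines, which we may take in general position. Suppose $j_i$ of them meet the interior of $\Delta_i$ and have $q_i$ crossings there. Then the part of the range in $\Delta_i$, clipped to a bounding box, splits into $O(1+j_i+q_i)$ triangles. We have $\sum_ij_i=O(m^2)$. Since the interiors are disjoint, we also have $\sum_iq_i=O(m^2)$. The covered points therefore contribute
$$O\big(m^2(n/m^2)^{1/4}\big)=O(m^{3/2}n^{1/4}).$$
We repeat on the uncovered points. Their number drops by at least half each time, so the contributions form a geometric series. □

**Theorem 3** *Let $k\ge2$ be constant. For all $m\ge3$ and $0<\epsilon\le\epsilon_0$,*
$$\operatorname{size}(\mathcal U_{m,k},\epsilon)=\Theta\Big(\min\Big\{m^2\epsilon^{-4/3},\ (m/\epsilon)^{4/3}\log^{2/3}(m/\epsilon),\ m\epsilon^{-2}\log m\Big\}\Big).$$
*The lower bound holds already for unions of $m$ stripes of arbitrary directions.*

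**Proof** The first two upper bounds follow from Lemma 7 by halving. The ranges cut out $(2n)^{O(m)}$ subsets of $n$ points, so the VC-dimension is $O(m\log m)$. Sampling gives the third.

For the lower bound, put $\delta=10240H_0\epsilon$. We take $\epsilon_0$ small enough that $\delta\le2^{-10}$. Set
$$r=\lfloor m/3\rfloor,\qquad\lambda=\min\Big\{r,\Big\lfloor\tfrac1{10}\log_2\frac m\delta\Big\rfloor\Big\},\qquad B=\min\Big\{\Big(\frac m{\delta\lambda}\Big)^{2/3},\ \delta^{-2}\Big\}.$$
Then $r\ge m/5$, $\lambda\ge1$, $2r+\lambda\le m$ and $B\ge\delta^{-2/3}$. Let $b$ be the largest odd integer not exceeding $B$, so that $b\ge B/3$. Take $W=H_0\lceil m/(\lambda b)\rceil$. This gives
$$H_0\max(m,\lambda b)\le H\le2H_0\max(m,\lambda b).$$

In particular $H\ge H_0r$. Also $H\ge m$ and $H\ge\delta^{-2/3}$, so $H^{5/2}\ge m/\delta$ and hence $H\ge16^\lambda$. Lemma 6 therefore applies. Since
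$$H\sqrt b\le2H_0\max(m\sqrt b,\lambda b^{3/2})\le2H_0m/\delta,$$
it gives $\kappa\le160H_0/\delta=1/(64\epsilon)$. By Lemmas 1 and 3 the size is $\Omega(N)$, where
$$N=\lambda bH\ge\max(\lambda^2b^2,\ m\lambda b).$$

Note that $\lambda=\Theta(\min\{m,\log(m/\epsilon)\})$. If $B=(m/(\delta\lambda))^{2/3}$, then
$$N=\Omega\big(\lambda^{2/3}(m/\epsilon)^{4/3}\big),$$
which has the order of the smaller of the first two terms. If $B=\delta^{-2}$, then
$$N=\Omega(m\lambda\epsilon^{-2})=\Omega(m\epsilon^{-2}\log m).$$
In both cases $N$ is at least a constant times the stated minimum. □

## 6 Future directions and open problems

Our bounds apply to every deterministic method that compresses the positive examples without seeing the negative ones, provided examples of opposite labels may coincide. Suppose the compressed form and the negative examples determine the maximum bichromatic discrepancy within $\epsilon n$, where $n$ is the total number of examples. Take two positive sets of equal size with the same compressed form, and use each in turn as the negative set. This shows that the compression is a $2\epsilon$-summary.

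The bounds do not restrict algorithms that look at both labels and preserve only the best hypothesis. The optimal running time of such algorithms is a separate question ([EGR]).

Two problems about size remain. The first is to determine $\operatorname{size}(\mathcal U_{m,k},\epsilon)$ when $m$ and $k$ both grow.

The second concerns convex polytopes with $k$ facets in higher dimensions. The map $(x,y)\mapsto(x,y,x^2,xy,y^2)$ turns stripes into halfspaces. Taking complements, the lower bound of Theorem 3 holds for intersections of $m$ halfspaces in $\mathbb R^5$. So the dependence on the number of facets, which is linear in the plane, is not linear in dimension five. In dimension three, is the size for convex $k$-hedra $\Theta(k\epsilon^{-3/2})$?
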